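\documentclass[journal,comsoc]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathsf{Prob}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Beating One Half in Delay-Constrained Input-Queued Switches with Arbitrary Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online scheduling of unit-size packets with hard deadlines in an input-queued switch without speedup. Under general traffic, maximum-weight scheduling guarantees half of the optimum, and to our knowledge no efficient policy was known to guarantee a larger constant for all switch sizes. We give a randomized polynomial-time policy whose expected delivered weight is at least $0.525$ times that of the best clairvoyant schedule. Arrivals, deadlines and weights are arbitrary, and links may be switched on and off, provided that the traffic does not depend on the policy's random choices and that transmissions on links that are on always succeed. If arrivals, deadlines and link changes fall on the boundaries of frames of $T$ slots, we also guarantee $(1-1/e)T/(T+2)$. This is asymptotically optimal: when links can be switched off, no online policy guarantees more than $1-1/e$ for all switch sizes, and no deterministic one more than $1/2$. For stationary ergodic traffic with unknown statistics, the same factors apply to the whole timely-throughput capacity region and to nonnegative, nondecreasing, concave Lipschitz utilities. The main idea is to overbook the ports and to measure the overbooking by effective bandwidths.
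\end{abstract}

\section{Introduction}
A crossbar switch connects its inputs to its outputs by one matching per slot. If packets can wait indefinitely, a maximum-weight matching in every slot achieves the entire capacity region \cite{mckeown}. Real-time packets cannot wait, and for them the relevant metric is \emph{timely throughput}, the rate of deliveries made before the deadline \cite{hou}.

Deng, Wong, Chen, Han and Hou \cite{deng} posed three problems for such a switch: finding its capacity region, supporting feasible rate requirements, and maximizing network utility. They solved the first two in polynomial time for frame-synchronized traffic, in which all packets arrive at the start of a frame and expire at its end. For other traffic they indicated a Markov decision process (MDP) of exponential size. They left open how to handle general traffic efficiently, and how to maximize utility in polynomial time.

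The new difficulty in general traffic is that a packet outlives the horizon over which the traffic is known. The scheduler must choose which packets to postpone without knowing which ports will be congested later. Repeatedly choosing a maximum-weight matching obtains half of the optimum, by the classical analysis of the greedy algorithm \cite{fisher,fading}. One half is exact for that policy: take two packets for one output, with lifetimes of one and two slots, and make the second slightly heavier.

Better guarantees are known when all packets compete for a \emph{single} resource. There the factor $1-1/e$ is attainable with deadlines \cite{chin}, and also when packets become unavailable without warning \cite{kvv,aggarwal}. Tsanikidis and Ghaderi \cite{power} obtained this factor for timely throughput in collocated wireless networks. For a conflict graph with $m$ maximal independent sets they obtained $m/(2m-1)$. An $N\times N$ crossbar has $m=N!$, so this guarantee tends rapidly to one half. The single-resource proofs either exchange one packet for another or use the fact that serving one packet can only delay its competitors. Both arguments fail when each packet needs two ports. Other work on deadlines in switches gives offline algorithms that use extra port capacity \cite{jahanjou}.

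We show that one half is not the limit for the crossbar. Table~\ref{tab} summarizes our results, which are as follows.
\begin{itemize}
\item For every switch size and every traffic sequence fixed in advance, a polynomial-time online policy obtains in expectation $0.525$ of the clairvoyant optimum. For traffic aligned with frames of $T$ slots we also obtain $(1-1/e)T/(T+2)$ (Theorem~\ref{thm:main}). Packets may live for any number of frames.
\item For stationary ergodic traffic, these factors carry over to rate requirements and to network utility (Theorem~\ref{thm:long} and Corollary~\ref{cor}). No traffic statistics are needed.
\item When links can be switched off, the standard examples from online matching rule out any factor above $1-1/e$ (Theorem~\ref{thm:limit}). In that model the optimal factor is therefore determined to within $O(1/T)$.
\end{itemize}

\begin{table*}[t]
\centering
\caption{Guarantees for an $N\times N$ delay-constrained switch. Our rows compare with a clairvoyant schedule.}
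\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Policy & Traffic & Guarantee & Complexity\\ \hline
$T$-MWM \cite{deng} & Frame-synchronized & $1$ & Polynomial\\ \hline
MDP-based \cite{deng} & General, known statistics & Best online policy & Exponential\\ \hline
Maximum weight \cite{fisher,fading} & General & $1/2$ & Polynomial\\ \hline
Algorithm~\ref{alg}, Rule A & Arbitrary & $0.525$ & Polynomial\\ \hline
Algorithm~\ref{alg}, Rule B & Arbitrary, aligned with frames of $T$ slots & $(1-1/e)\,T/(T+2)$ & Polynomial\\ \hline
Any online policy & Aligned with frames, with link outages, $N\to\infty$ & At most $1-1/e$ & Any\\ \hline
\end{tabular}
\end{table*}

Our policy computes a fractional plan and rounds it online. The plan is a form of water-filling \cite{msvv,devanur,feng}, which would give $1-1/e$ if packets were divisible. Rounding independently in each slot wastes two ports whenever the sampled packet has already left, and the usual analysis then returns only one half. For a single resource, online correlated selection reduces this waste by favoring elements that have been passed over and bounding the probability that a whole set remains unselected \cite{fahrbach,gao,blanc}. We borrow this outline. Its correlation bounds do not extend to matchings, in which disjoint edges can be perfectly correlated. Nearly lossless online rounding is known for the related problem of edge coloring \cite{blikstad}, but it requires all fractional values to be small.

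Our contribution is a rounding method that works for all fractional values with two ports per packet. A packet that may already have left is allowed to claim more than its planned share of each port. The claim is chosen so that its effective bandwidth \cite{kelly} fits within that share. To bound the resulting overflow we need negative correlation only among packets at a common port. We preserve it by dependent rounding \cite{gandhi} and by discarding some packets on purpose, a device also used in online stochastic matching \cite{braverman}.

\emph{Notation.} We write $s^+=\max\{s,0\}$, applied entrywise to matrices, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Running times count operations on real numbers, including exponentials, logarithms and biased coin flips, at unit cost.

\section{System Model and Problem Formulations}
\subsection{System Model}
\textbf{Switch.} There are $N$ inputs and $N$ outputs, together called \emph{ports}. In one slot each port handles at most one packet. Slots are grouped into frames of $T\ge1$ slots. A set of packets is \emph{$T$-bounded} if at most $T$ of them use any one port. By K\H{o}nig's edge-coloring theorem, a set can be sent within one frame exactly when it is $T$-bounded, and the $T$ matchings can be found in polynomial time; see \cite[Theorem 3]{deng}.

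\textbf{Traffic.} A packet $p$ has an input, an output and a weight $w_p\ge0$. It arrives at the start of a frame and expires at the end of the same or a later frame. Finitely many packets arrive in each frame. In each frame, every input-output link is either on or off. A packet is \emph{available} in a frame if the frame lies in its lifetime and its link is on. This is a property of the traffic alone, so we use the word even for a packet that has already been delivered. Sending an available packet always delivers it.

Taking $T=1$ allows arbitrary arrival slots and deadlines. The usual switch is the case in which all links are always on. The frame-synchronized pattern of \cite{deng} has one new packet per link in each frame, with a lifetime of one frame.

\textbf{Scheduling Policy.} At the start of a frame, an \emph{online} policy learns the new packets and the current link states. It then sends a $T$-bounded set of available, undelivered packets. A \emph{clairvoyant} schedule obeys the same constraints but knows all the traffic in advance. The traffic never depends on the policy's random choices.

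\subsection{Problem Formulations}
For a finite traffic sequence, let $\OPT$ be the largest weight that a clairvoyant schedule delivers. A policy is \emph{$\Gamma$-competitive} if its expected delivered weight is at least $\Gamma\cdot\OPT$ on every such sequence.

For a random infinite traffic sequence, let $\hat R_{i,j}(n)$ be the number of deliveries from input $i$ to output $j$ in the first $n$ frames, divided by $nT$. The switch starts empty. The timely throughput of the pair is $\liminf_n\E\hat R_{i,j}(n)$. The \emph{capacity region} $\mathcal R$ consists of the nonnegative matrices $\bm R$ for which some, possibly randomized, clairvoyant schedule has timely throughput at least $R_{i,j}$ for all pairs. It contains the region achievable online.

We seek a polynomial-time policy and a constant $\Gamma>1/2$, independent of $N$, for three problems:
\begin{itemize}
\item being $\Gamma$-competitive;
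\item achieving $\Gamma\bm R$ for any given $\bm R\in\mathcal R$;
\item achieving a fraction $\Gamma$ of the best utility over $\mathcal R$.
\end{itemize}
The first problem is the core, and the other two reduce to it.

\section{A Polynomial-Time Overbooking Policy}\label{sec:policy}
The policy keeps two things for each packet. One is a random flag, \emph{active} or \emph{inactive}. Only active packets are sent, and a packet that is sent becomes inactive. The other is a number $f_p$, which depends only on the traffic and will equal the probability that $p$ is active.

In each frame the policy assigns a \emph{load} $y_p\in[0,1]$ to each available packet, with total load at most $T$ at every port. The loads do not depend on the flags. An active packet then makes a \emph{claim} $h_p\ge y_p$ on its two ports, and it becomes inactive with probability $g_p$. The following definition lists what we need from these quantities.

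\begin{definition}\label{def}
A \emph{claim rule} for frame length $T$ consists of constants $\theta,\kappa>0$, functions $h(f,y)$ and $g(f,y)$ on $(0,1]\times[0,1]$, and a nondecreasing $1$-Lipschitz function $b$ on $[0,1]$ with $b(0)=0$. With
\[
d=h-y,\qquad f'=f(1-g),\qquad \varepsilon=\frac{2}{e\theta},
\]
they must satisfy the following for all $(f,y)$:
\begin{itemize}
\item[(C1)] $d\ge0$ and $1-f+fe^{\theta h}\le e^{\theta y}$;
\item[(C2)] $\dfrac{Th}{T+d}\le g\le1$ and $\dfrac{Th}{T+d+\varepsilon}\ge\kappa g$;
\item[(C3)] $f'$ is nonincreasing and $1$-Lipschitz in $y$;
\item[(C4)] $y\,b(f')+b(f)-b(f')\le f-f'$.
\end{itemize}
\end{definition}

Condition (C1) says that a claim of size $h$, present with probability $f$, has effective bandwidth at most $y$. Condition (C2) will limit the loss from overflow to a factor $\kappa$. The function $b$ prices a packet in the plan, and (C4) will make the plan $b(1)$-competitive, up to discretization. Note that $y=0$ forces $h=g=0$.

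Let
\begin{equation}\label{eq:h}
h_\theta(f,y)=\frac1\theta\ln\Bigl(1+\frac{e^{\theta y}-1}{f}\Bigr)
\end{equation}
be the largest claim permitted by (C1). It is close to $y/f$ for very small loads and at most $y+\theta^{-1}\ln(1/f)$ for all loads. Thus small loads are overbooked aggressively and large ones cautiously.

\begin{lemma}\label{lem:rules}
The following are claim rules.

\emph{Rule A}, for $T=1$: $\theta=16$, $\kappa=1/(1+\frac1{8e})$, and
\[
h=h_{16},\qquad g=\frac{h}{1+d},\qquad b(f)=\frac{13f-2f^2}{20}.
\]

\emph{Rule B}, for any $T$: $\theta=1$, $\kappa=T/(T+1+\frac2e)$, and
\[
h=g=\min\{1,h_1\},\qquad b(f)=1-e^{-f}.
\]
\end{lemma}

The proof is a calculation, given in Appendix~\ref{app:rules}. We also use the dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan \cite{gandhi}. Appendix~\ref{app:round} recalls its proof, since we need it with parallel edges.

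\begin{lemma}[\cite{gandhi}]\label{lem:round}
Let $z_p\in[0,1]$ have sum at most $T$ at every port. In polynomial time one can sample a $T$-bounded set $\mathcal X$ such that $\prob(p\in\mathcal X)=z_p$ for all $p$, and
\[
\prob(\mathcal S\cap\mathcal X=\emptyset)\le\prod_{p\in\mathcal S}(1-z_p)
\]
for every set $\mathcal S$ of packets with a common port.
\end{lemma}

\begin{algorithm}[t]
\caption{The Overbooking Policy (one frame)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A claim rule and a positive integer $K$
\STATE Make each new packet $p$ active and set $f_p=1$
\STATE Let $\mathcal C$ be the set of available packets with $f_p>0$, whether active or not
\STATE\label{line:plan} Choose $y_p\in\{0,\frac1K,\dots,1\}$ for $p\in\mathcal C$, with sum at most $T$ at every port, to maximize
\[
\sum_{p\in\mathcal C}w_p\sum_{\ell=1}^{Ky_p}b\bigl(f'(f_p,\ell/K)\bigr),
\]
breaking ties by a fixed rule
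\STATE Set $h_p=h(f_p,y_p)$ and $g_p=g(f_p,y_p)$ for $p\in\mathcal C$, and $y_p=h_p=g_p=0$ for all other packets
\STATE For each port $v$, let $W_v$ be the sum of $h_p$ over the active packets at $v$
\STATE For each active $p$ with $y_p>0$ and ports $u,v$, set
\[
z_p=\min\{g_p,\;Th_p/W_u,\;Th_p/W_v\},
\]
and set $z_p=0$ for all other packets
\STATE Sample $\mathcal X$ from $\bm z$ by Lemma~\ref{lem:round}; send its packets and make them inactive
\STATE\label{line:discard} Make each remaining active packet inactive, independently, with probability $(g_p-z_p)/(1-z_p)$
\STATE Replace each $f_p$ by $f'_p=f_p(1-g_p)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} states the policy. The values $z_p$ lie in $[0,1]$ and sum to at most $T$ at each port, so Lemma~\ref{lem:round} applies. By (C3), the terms of the inner sum in line~\ref{line:plan} are nonincreasing in $\ell$. That line is therefore a maximum-weight subgraph problem in a bipartite multigraph, with $K$ parallel edges per packet and degree bound $KT$. It is solved by a minimum-cost flow. The time per frame is polynomial in $N$, $T$, $K$ and the number of unexpired packets.

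\section{A Competitive Ratio Above One Half}
We now prove the main result. Define
\begin{equation}\label{eq:gamma}
\Gamma_T=\max\Bigl\{0.525,\ \Bigl(1-\frac1e\Bigr)\frac{T}{T+2}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
With any claim rule, Algorithm~\ref{alg} is $\kappa\,(b(1)-1/K)$-competitive. In particular, for all $N$ and $T$ there is a polynomial-time randomized online policy that is $\Gamma_T$-competitive.
\end{theorem}

Fix a finite traffic sequence. The numbers $f_p,y_p,h_p,g_p$ are then deterministic in every frame. Let $\varphi_p$ be the final value of $f_p$. We show that $p$ is delivered with probability at least $\kappa(1-\varphi_p)$, and then compare $\sum_pw_p(1-\varphi_p)$ with $\OPT$.

\subsection{Negative Correlation at a Port}
Let $A_p$ be the indicator that $p$ is active at the start of the frame under consideration.

\begin{lemma}\label{lem:flags}
In every frame, $\E A_p=f_p$ for each packet that has arrived. For each set $\mathcal S$ of such packets with a common port,
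\begin{equation}\label{eq:neg}
\E\prod_{p\in\mathcal S}A_p\le\prod_{p\in\mathcal S}f_p .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use induction on frames. A new packet has $A_p=f_p=1$, so arrivals preserve both statements.

Condition on all random choices before the current frame, and suppose that all packets of $\mathcal S$ are active. If some $z_p=1$ with $p\in\mathcal S$, then $g_p=1$ and $p$ certainly becomes inactive. Otherwise, Lemma~\ref{lem:round} and line~\ref{line:discard} show that all of $\mathcal S$ stays active with probability at most
\[
\prod_{p\in\mathcal S}(1-z_p)\prod_{p\in\mathcal S}\frac{1-g_p}{1-z_p}=\prod_{p\in\mathcal S}(1-g_p).
\]
In both cases the bound is $\prod_{p\in\mathcal S}(1-g_p)$, with equality when $|\mathcal S|=1$. This product is deterministic, so taking expectations completes the induction.
\end{IEEEproof}

This lemma is the reason for line~\ref{line:discard}. The value $z_p$ depends on the flags at both ports of $p$. Without discarding, that dependence could spread through the switch and return as positive correlation at a port.

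\subsection{The Cost of Overbooking}
\begin{lemma}\label{lem:delivery}
In each frame, packet $p$ is sent with probability at least $\kappa(f_p-f'_p)$. Hence it is delivered with probability at least $\kappa(1-\varphi_p)$.
\end{lemma}
\begin{IEEEproof}
We may assume $y_p>0$, and so $f_p>0$. Let $u,v$ be the ports of $p$, and let $d_p=h_p-y_p$. With $q$ ranging over the other packets of $\mathcal C$ at $u$, put
\[
Y_u=\sum_q h_qA_q-(T-y_p),
\]
and define $Y_v$ in the same way. When $p$ is active, $W_u=T+d_p+Y_u$ and $W_v=T+d_p+Y_v$.

We have $e^{\theta h_qA_q}=1+(e^{\theta h_q}-1)A_q$. The product of these factors, multiplied by $A_p$, expands into monomials in the flags at $u$ with nonnegative coefficients. Applying \eqref{eq:neg} to each monomial, and then (C1), gives
\begin{align*}
\E\bigl[A_pe^{\theta Y_u}\bigr]
&\le f_p\,e^{-\theta(T-y_p)}\prod_q\bigl(1-f_q+f_qe^{\theta h_q}\bigr)\\
&\le f_p\exp\Bigl(\theta\Bigl(y_p+\sum_qy_q-T\Bigr)\Bigr)\le f_p .
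\end{align*}
Since $\prob(A_p=1)=f_p$ and $s^+\le e^{\theta s}/(e\theta)$ for all real $s$, it follows that
\[
\E[Y_u^+\mid A_p=1]\le\frac1{e\theta}.
\]
The same bound holds for $Y_v$.

If $p$ is active, the first part of (C2) gives
\[
z_p\ge\frac{Th_p}{\max\{T+d_p,W_u,W_v\}}\ge\frac{Th_p}{T+d_p+Y_u^++Y_v^+}.
\]
By Jensen's inequality and the second part of (C2),
\[
\E[z_p\mid A_p=1]\ge\frac{Th_p}{T+d_p+\varepsilon}\ge\kappa g_p .
\]
Thus $p$ is sent with probability at least $\kappa f_pg_p=\kappa(f_p-f'_p)$. A packet is sent at most once, so we may add these probabilities over frames. The sum telescopes to $\kappa(1-\varphi_p)$.
\end{IEEEproof}

\subsection{The Value of the Plan}
\begin{lemma}\label{lem:plan}
$\sum_pw_p(1-\varphi_p)\ge\bigl(b(1)-1/K\bigr)\OPT$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal O$ be the set delivered by an optimal clairvoyant schedule. Fix a frame $n$, and let $\mathcal O_n$ be the set of packets in $\mathcal C$ that this schedule sends in frame $n$.

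Divide the objective of line~\ref{line:plan} by $K$ and interpolate each packet's term linearly between multiples of $1/K$. The result is concave. The constraints of the equivalent bipartite subgraph problem are totally unimodular. Hence the chosen $\bm y$ maximizes the interpolated objective over all real vectors in $[0,1]^{\mathcal C}$ with port sums at most $T$. The indicator of $\mathcal O_n$ is one such vector.

Put $s_p=w_pb(f'_p)$. The left derivative of the term of $p$ at $y_p>0$ is $s_p$. Its right derivative at $y_p<1$ is at least $s_p-w_p/K$, by (C3) and the Lipschitz property of $b$. Moving from $\bm y$ toward the indicator of $\mathcal O_n$ cannot increase the objective, so
\[
\sum_{p\in\mathcal O_n}(1-y_p)\Bigl(s_p-\frac{w_p}K\Bigr)\le\sum_{p\in\mathcal C\setminus\mathcal O_n}y_ps_p .
\]
Let $c(f)=f-b(f)$. Rearranging and using (C4), we obtain
\begin{equation}\label{eq:frame}
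\sum_{p\in\mathcal O_n}\Bigl(s_p-\frac{w_p}K\Bigr)\le\sum_{p\in\mathcal C}y_ps_p\le\sum_{p\in\mathcal C}w_p\bigl(c(f_p)-c(f'_p)\bigr).
\end{equation}

Since $f_p$ never increases, $s_p\ge w_pb(\varphi_p)$. A packet of $\mathcal O$ that belongs to no $\mathcal O_n$ has $\varphi_p=0$, and hence $b(\varphi_p)=0$. Summing \eqref{eq:frame} over frames therefore gives
\begin{align*}
\sum_{p\in\mathcal O}w_p\Bigl(b(\varphi_p)-\frac1K\Bigr)
&\le\sum_pw_p\bigl(c(1)-c(\varphi_p)\bigr)\\
&\le\sum_pw_p(1-\varphi_p)\\
&\quad-\sum_{p\in\mathcal O}w_p\bigl(b(1)-b(\varphi_p)\bigr).
\end{align*}
The last step drops the packets outside $\mathcal O$ from the subtracted sum, which is allowed because $b(1)\ge b(\varphi_p)$. The terms $b(\varphi_p)$ now cancel, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:delivery} and~\ref{lem:plan} give the ratio $\kappa(b(1)-1/K)$.

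Traffic with frame length $T$ is also traffic with frame length $1$, with the same $\OPT$. We may therefore always run Rule A slot by slot. With $K=2000$ its ratio is
\[
\frac{0.55-0.0005}{1+1/(8e)}>\frac{0.5495}{1.046}>0.525 .
\]

For Rule B take $K=7(T+2)$. Since $(1-1/e)(1-2/e)>1/7$, we have
\[
\Bigl(1-\frac1e-\frac1K\Bigr)(T+2)\ge\Bigl(1-\frac1e\Bigr)\Bigl(T+1+\frac2e\Bigr).
\]
Its ratio is thus at least $(1-1/e)T/(T+2)$. We use whichever rule gives the larger value.
\end{IEEEproof}

\textbf{Remark.} An implementation need not leave ports idle. It may fill them with any available undelivered packets, including discarded ones, as long as it leaves the flags unchanged. A later instruction to send such a packet is skipped. This can only enlarge the delivered set.

\section{Timely Throughput and Network Utility}
We now let the policy choose the weights, one for each input-output pair. The reduction follows the standard use of online gradient descent for concave objectives \cite{zinkevich,agrawal}. The point that needs care is that Theorem~\ref{thm:main} requires weights that do not react to the random choices of the current run. We therefore change weights only when we restart the policy.

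Let $U$ be a nondecreasing concave function on nonnegative $N\times N$ matrices, with $|U(\bm r)-U(\tilde{\bm r})|\le G\|\bm r-\tilde{\bm r}\|_1$. Write $\Gamma=\Gamma_T$. Divide time into epochs, the $k$th of which has $k$ frames. Starting from $\bm\lambda^1=\bm0$, do the following in epoch $k$.
\begin{itemize}
\item Run the policy of Theorem~\ref{thm:main} afresh on the packets that arrive in this epoch, with weight $\lambda^k_{i,j}$ for packets from $i$ to $j$. Let $\bm r^k$ be the matrix of deliveries divided by $\Gamma kT$.
\item Choose $\bm a^k\in[0,1]^{N\times N}$ to maximize $U(\bm a)-\langle\bm\lambda^k,\bm a\rangle$.
\item Obtain $\bm\lambda^{k+1}$ by clipping the entries of $\bm\lambda^k+(\bm a^k-\bm r^k)/\sqrt k$ to $[0,G]$.
\end{itemize}
For the separable utilities of \cite{deng}, the second step consists of $N^2$ one-dimensional concave problems.

\begin{theorem}\label{thm:long}
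Suppose that the sequence of per-frame arrivals, lifetimes and link states is stationary and ergodic. Then this policy satisfies
\[
\liminf_{n\to\infty}\E\,U\bigl(\hat{\bm R}(n)/\Gamma_T\bigr)\ge\sup_{\bm R\in\mathcal R}U(\bm R).
\]
\end{theorem}
\begin{IEEEproof}
Fix $\bm R\in\mathcal R$; its entries are at most $1$. For $\bm\lambda\in[0,G]^{N\times N}$, let $V_k(\bm\lambda)$ be the clairvoyant optimum for the first $k$ frames, divided by $kT$.

The optimum over a block of frames, using only packets that arrive in the block, is superadditive over consecutive blocks. It is also at most $GNT$ per frame. Kingman's theorem \cite{kingman} says that a stationary ergodic superadditive process with such a linear bound, divided by its length, converges almost surely and in $L^1$ to a constant. For $V_k(\bm\lambda)$ this constant is at least $\langle\bm\lambda,\bm R\rangle$, by the definition of $\mathcal R$. Each $V_k$ is $N$-Lipschitz in the maximum norm, so a finite net of weights shows that
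\[
\eta_k:=\E\sup_{\bm\lambda}\bigl(\langle\bm\lambda,\bm R\rangle-V_k(\bm\lambda)\bigr)^+\longrightarrow0 .
\]
Condition on the entire traffic and on the random choices before epoch $k$. This fixes $\bm\lambda^k$, so Theorem~\ref{thm:main} applies to the epoch. Together with stationarity it gives
\begin{equation}\label{eq:epoch}
\E\langle\bm\lambda^k,\bm r^k-\bm R\rangle\ge-\eta_k .
\end{equation}

Clipping does not increase the Euclidean distance to any $\bm\lambda\in[0,G]^{N\times N}$. Hence
\begin{align*}
2\langle\bm\lambda^k-\bm\lambda,\bm r^k-\bm a^k\rangle
&\le\sqrt k\,\bigl(\|\bm\lambda^k-\bm\lambda\|_2^2-\|\bm\lambda^{k+1}-\bm\lambda\|_2^2\bigr)\\
&\quad+\|\bm r^k-\bm a^k\|_2^2/\sqrt k .
\end{align*}
All the norms here are bounded. Multiplying by $k$ and summing by parts over $k\le m$ bounds the total by $O(m^{3/2})$, uniformly in $\bm\lambda$.

Let a bar denote the average over $k\le m$ with weights proportional to $k$. Take $\lambda_{i,j}=G$ where $\bar r_{i,j}<\bar a_{i,j}$ and $\lambda_{i,j}=0$ elsewhere. We get
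\[
\overline{\langle\bm\lambda^k,\bm r^k-\bm a^k\rangle}\le-G\|(\bar{\bm a}-\bar{\bm r})^+\|_1+O(m^{-1/2}).
\]
The properties of $U$ and the choice of $\bm a^k$ now give
\begin{align*}
U(\bar{\bm r})&\ge U(\bar{\bm a})-G\|(\bar{\bm a}-\bar{\bm r})^+\|_1\\
&\ge\overline{U(\bm a^k)+\langle\bm\lambda^k,\bm r^k-\bm a^k\rangle}-O(m^{-1/2})\\
&\ge U(\bm R)+\overline{\langle\bm\lambda^k,\bm r^k-\bm R\rangle}-O(m^{-1/2}).
\end{align*}
By \eqref{eq:epoch}, $\liminf_m\E U(\bar{\bm r})\ge U(\bm R)$. At the end of epoch $m$ we have $\bar{\bm r}=\hat{\bm R}(n)/\Gamma$. An unfinished epoch changes $\hat{\bm R}(n)$ by $o(1)$, which completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor}
For stationary ergodic traffic, the following hold without knowledge of the traffic statistics.

(i) Given any $\bm R\in\mathcal R$, the policy can achieve timely throughput at least $\Gamma_TR_{i,j}$ for every pair.

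(ii) If $U$ is as above and nonnegative, the policy achieves $\liminf_n\E U(\hat{\bm R}(n))\ge\Gamma_T\sup_{\bm R\in\mathcal R}U(\bm R)$.
\end{corollary}
\begin{IEEEproof}
For (i), apply Theorem~\ref{thm:long} to $U(\bm r)=-\|(\bm R-\bm r)^+\|_1$. For (ii), concavity and $U(\bm0)\ge0$ give $U(\Gamma_T\bm r)\ge\Gamma_TU(\bm r)$.
\end{IEEEproof}

\section{Limits of Online Scheduling}
The next result transfers the examples of Karp, Vazirani and Vazirani \cite{kvv} to our model. Both examples use links that are switched off.

\begin{theorem}\label{thm:limit}
Fix $T$, and allow link outages.

(i) If $N\ge2T$, no deterministic online policy is better than $1/2$-competitive.

(ii) No online policy is better than $(1-1/e+o(1))$-competitive as $N\to\infty$. The same bound applies to the factor in Corollary~\ref{cor}(i), even if the traffic statistics are known.
\end{theorem}
\begin{IEEEproof}
All packets have weight $1$ and go to one output.

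(i) Place one packet, with a lifetime of two frames, at each of $2T$ inputs. All links are on in the first frame. In the second, leave on exactly $T$ of these links, including all that the policy has used. The policy delivers at most $T$ packets, while $\OPT=2T$.

(ii) Place $T$ packets, with a lifetime of $N$ frames, at each input. Draw a uniform permutation $\sigma$, and let the link of input $\sigma(k)$ be on exactly in frames $1,\dots,k$. Then $\OPT=NT$.

In frame $n$, the order of the $N-n+1$ remaining inputs is uniform given the policy's observations. For $k\ge n$, input $\sigma(k)$ therefore sends at most $T/(N-n+1)$ packets in expectation in that frame. The expected fraction delivered is at most
\[
\frac1N\sum_{k=1}^N\min\Bigl\{1,\sum_{n=1}^k\frac1{N-n+1}\Bigr\},
\]
which tends to $\int_0^1\min\{1,-\ln(1-s)\}\,ds=1-1/e$.

Independent repetitions of this block, with a uniform random shift, form stationary ergodic traffic. Its capacity region contains the matrix that gives rate $1/N$ to every input at this output. The bound above applies to each block, and so to the total timely throughput of every online policy.
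\end{IEEEproof}

\section{Conclusion}
Randomized overbooking beats the factor one half for a delay-constrained crossbar of any size, without speedup and without traffic statistics. With link outages allowed, the best competitive ratio that holds for all switch sizes lies between $\Gamma_T$ and $1-1/e$, and these bounds differ by $O(1/T)$.

We have not closed the gap at $T=1$, where the bounds are $0.525$ and about $0.632$. Our upper bounds also do not apply when links are always on, so a larger factor may be possible there. Finally, the analysis assumes that transmissions on links that are on always succeed. Extending it to random transmission failures is open.

\appendix
\subsection{Proof of Lemma~\ref{lem:rules}}\label{app:rules}
In both rules $b$ is increasing and $1$-Lipschitz, with $b(0)=0$. From \eqref{eq:h},
\begin{equation}\label{eq:d}
h_\theta-y=\frac1\theta\ln\Bigl(1+(1-e^{-\theta y})\frac{1-f}{f}\Bigr).
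\end{equation}
As a function of $y$, this is nonnegative, nondecreasing and concave. It vanishes at $y=0$, where its slope is $(1-f)/f$. Condition (C1) follows for both rules.

\textbf{Rule A.} Here $f'=f(1-y)/(1+d)$, so $g\le1$. Condition (C2) holds because $(1+d)/(1+d+\varepsilon)\ge1/(1+\varepsilon)$. The function $f'$ is nonincreasing in $y$, with slope at most $f+f\cdot(1-f)/f=1$ in absolute value. This is (C3).

Condition (C4) is immediate for $y\in\{0,1\}$, so let $0<y<1$. Substituting $b$, it becomes
\[
yf'(13-2f')\le(f-f')(7+2f+2f').
\]
Since $f-f'=f'(y+d)/(1-y)$, this is equivalent to $H(d)\ge0$, where
\begin{align*}
H(\delta)&=(y+\delta)(7+2f+2\phi)-y(1-y)(13-2\phi),\\
\phi&=f(1-y)/(1+\delta).
\end{align*}
The terms containing $\phi$ add up to
\[
2f(1-y)\,\frac{\delta+2y-y^2}{1+\delta},
\]
which is nondecreasing in $\delta\ge0$. So $H$ is increasing. Put
\[
x=1-f,\qquad\rho=\frac{6x}{11-4x},\qquad\delta=\min\{d,\rho y\}.
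\]
It suffices to show $H(\delta)\ge0$.

Expanding $H$ around $\phi=f$ gives
\begin{align*}
H(\delta)={}&(11-4x)\delta-6xy+(11+2x)y^2\\
&-2(f-\phi)(2y+\delta-y^2).
\end{align*}
Because $0\le f-\phi\le f(y+\delta)$ and $\delta\le\rho y$, the subtracted term is at most $2f(1+\rho)(2+\rho)y^2$. Moreover,
\[
6-5x-2f(1+\rho)(2+\rho)=\frac{242-693x+588x^2-88x^3}{(11-4x)^2}.
\]
The numerator is at least $242-693x+500x^2$, which is positive since $693^2<4\cdot242\cdot500$. Therefore
\begin{equation}\label{eq:H}
H(\delta)\ge(11-4x)\delta-6xy+(5+7x)y^2 .
\end{equation}
If $\delta=\rho y$, the right side is nonnegative and we are done.

Suppose instead that $\delta=d<\rho y$. Let $y_0=\frac1{16}\ln\frac{10}3$, so that $1-e^{-16y_0}=0.7$. By \eqref{eq:d} and $\ln(1+s)\ge2s/(2+s)$ for $s\ge0$,
\[
d(f,y_0)\ge\frac{7x}{8(20-13x)} .
\]
If $y\le y_0$, then concavity and $\ln\frac{10}3<1.25$ would give
\[
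\frac dy\ge\frac{d(f,y_0)}{y_0}\ge\frac{11.2\,x}{20-13x}\ge\rho,
\]
a contradiction. Hence $y>y_0$ and $d\ge d(f,y_0)$. Minimizing the last two terms of \eqref{eq:H} over $y$, we find
\begin{align*}
H(\delta)&\ge\frac{7x(11-4x)}{8(20-13x)}-\frac{9x^2}{5+7x}\\
&=\frac{x\,(740x^2-1041x+385)}{8(20-13x)(5+7x)} .
\end{align*}
This is nonnegative since $1041^2<4\cdot740\cdot385$.

\textbf{Rule B.} Condition (C2) follows from $g=h\le1$ and $0\le d\le1$. The claim $h$ is nondecreasing in $y$ with slope at most $1/f$, so $f'=f(1-h)$ satisfies (C3).

Let $\Delta=f-f'=fh$. After multiplication by $e^{f'}$, condition (C4) reads
\begin{equation}\label{eq:B}
(y-\Delta)(e^{f'}-1)\le e^{-\Delta}-1+\Delta .
\end{equation}
If $h=1$, the left side is zero and \eqref{eq:B} holds. Otherwise $y-\Delta=\psi(h)$, where $\psi(s)=\ln(1-f+fe^s)-fs$. We have $\psi(0)=\psi'(0)=0$, and for $s\ge0$,
\[
0\le\psi''(s)=\frac{f(1-f)e^s}{(1-f+fe^s)^2}\le f(1-f)e^s .
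\]
Thus $0\le y-\Delta\le f(1-f)(e^h-1-h)$. Convexity gives $e^{f'}-1\le(1-h)(e^f-1)$, and $(1-f)(e^f-1)\le f$. The left side of \eqref{eq:B} is therefore at most
\[
f^2(1-h)(e^h-1-h)\le f^2\Bigl(\frac{h^2}2-\frac{h^3}3\Bigr),
\]
because all further coefficients of the power series are negative. The right side is at least $\Delta^2/2-\Delta^3/6\ge f^2(h^2/2-h^3/6)$. This proves \eqref{eq:B}.

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
Regard the packets with $0<z_p<1$ as edges of a bipartite multigraph. Take a cycle, possibly of two parallel edges, or a maximal path if there is no cycle. Add $\xi$ and $-\xi$ alternately along it. Here $\xi$ has mean zero and takes the two extreme values that keep all entries in $[0,1]$. At least one more entry becomes integral. Repeat until $\bm z$ is the indicator of a set $\mathcal X$.

Each $z_p$ is a martingale, which gives the marginals. In one step, a port sees no change, two opposite changes, or a change in its only fractional edge. In the last case its other edges sum to an integer at most $T-1$. So every port sum stays at most $T$.

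If the packets of $\mathcal S$ share a port, then $\prod_{p\in\mathcal S}(1-z_p)$ is an affine or concave quadratic function of $\xi$. Its expectation cannot increase. At the end it is the indicator of $\mathcal S\cap\mathcal X=\emptyset$, which proves the inequality.

\end{document}
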